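# Distributionally Robust Offline Contextual Pricing without Policy-Class Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pricing from logged purchases when the deployment distribution may differ from the logged one by Kullback–Leibler (KL) divergence $\delta$. For noise smoothness $s=1,2$ and a policy class of pseudo-dimension $d$, Xu et al. (2026) obtain regret $\tilde O\big(\delta^{-1}[(d/T)^{s/(2s+1)}+\varepsilon_m\varepsilon_\pi]\big)$. Here $\varepsilon_m$ and $\varepsilon_\pi$ are the errors of the outcome and propensity fits. We show that policy complexity can be removed altogether. For every integer $s\ge2$, our learner has regret of order
$$
(\log T/T)^{s/(2s+1)}+\varepsilon_m\varepsilon_\pi+\min\{\varepsilon_m,\ \varepsilon_m^2/\sqrt\delta\}
$$
against the best of *all* measurable policies. This rate is minimax optimal up to constants, uniformly over small $\delta$. We assume no concavity, unimodality or margin condition. Instead, we prove that KL robustness itself creates curvature of order $\sqrt\delta$. For learners that must stay inside a given class, we remove the factor $1/\delta$ from the earlier bound and show that its polynomial dependence on $d$ is necessary.

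## 1 Introduction

A seller who learns personalized prices from past transactions faces two difficulties. Prices are continuous, so a proposed price has almost never been charged before. Future customers may also differ from past ones. Kernel smoothing addresses the first difficulty (Kallus and Zhou, 2018), and distributionally robust optimization addresses the second (Si et al., 2023; Kallus et al., 2022).

Xu et al. (2026) combine these tools with doubly robust scores. Their main theorem (Theorem 4.4) rests on evaluating every policy in a class, so the dimension of the class enters the nonparametric rate. The obvious way to avoid a class is to maximize a fitted demand model, but the usual bound for that method is linear in the error of the fit.

We avoid both costs. Table 1 compares the rates. Our contributions are as follows.

**Policy evaluation.** We give a uniform evaluation bound that does not depend on $\delta$ and holds for every smoothness order. We also refine an arbitrary demand fit by aligning and pooling the demand curves of different contexts. After pooling, the leading error has a small *slope* in price (Section 3).

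**Policy learning.** We prove a quadratic growth inequality for the KL dual at its optimum. It converts an error of small slope into second-order regret. For example, take $s=2$, fixed $\delta$, and $\varepsilon_m=\varepsilon_\pi=T^{-1/5}$, which just meets the product condition of Xu et al. Our regret is then $O((\log T/T)^{2/5})$ against every policy. Their bound is $\tilde O(T^{-1/5})$ at $d=\sqrt T$ and is uninformative for $d\ge T$. We also prove matching lower bounds (Section 4).

*Table 1. Regret with continuous actions, omitting logarithms. The first two rows omit nuisance terms.*

| Paper | Shift | Benchmark | Regret |
|---|---|---|---|
| Ai et al. (2024) | none | dimension $d$ | $(d/T)^{s/(2s+1)}$ |
| Leung et al. (2025) | KL | fixed class | $T^{-1/4}$ |
| Xu et al. (2026), $s=1,2$ | KL | dimension $d$ | $\delta^{-1}[(d/T)^{s/(2s+1)}+\varepsilon_m\varepsilon_\pi]$ |
| This paper, $s\ge1$ | KL | dimension $d$ | $(d/T)^{s/(2s+1)}+\varepsilon_m\varepsilon_\pi$ |
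| This paper, $s\ge2$ | KL | all policies | $T^{-s/(2s+1)}+\varepsilon_m\varepsilon_\pi+\min\{\varepsilon_m,\varepsilon_m^2/\sqrt\delta\}$ |

### 1.1 Related Work

**Off-policy evaluation and learning.** The closest work is Xu et al. (2026), whose model we adopt. Our smoothed doubly robust score is a variant of those used there and by Ai et al. (2024), who treat general smoothness without distribution shift. Margin conditions are known to speed up plug-in rules (Audibert and Tsybakov, 2007). Mandal (2026) obtains fast robust rates for binary treatments by assuming such a condition. Here the analogous condition is a consequence of the objective. Our lower bounds use the structure-agnostic framework and the mixture method of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

**Contextual pricing.** Pooling contexts through an estimated valuation index is standard in online pricing (Fan et al., 2024; Chen et al., 2024). Chen et al. (2024) and Fan et al. (2026) also obtain losses quadratic in the index error. They assume shape conditions that give revenue a unique, curved maximum, and they choose their own prices. We use logged data and allow revenue to be flat or multimodal.

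## 2 Problem Formulation

### 2.1 Offline Contextual Pricing

A buyer with context $X\in\mathcal X$ has valuation $f(X)+Z$, where $f$ is an unknown measurable function and $Z$ is independent of $X$. Let $\mathbf P_0$ be the law of $(X,Z)$. Prices lie in $\mathcal P=[a,1]$ with $0<a<1$, and $\ell=1-a$. Write
$$S(z)=\mathbb P(Z\ge z),\qquad q(x,p)=S(p-f(x)).$$
We observe $T=4n$ independent copies $V_t=(x_t,p_t,y_t)$ of $V=(X,P,Y)$. Here $P$ has conditional density $\pi_0(p\mid x)$ and $Y=\mathbf 1\{f(X)+Z\ge P\}$.

**Assumption 2.1 (Unconfoundedness).** $P$ and $Z$ are independent given $X$.

**Assumption 2.2 (Overlap).** $\pi_0\ge\eta>0$ on $\mathcal X\times\mathcal P$.

**Assumption 2.3.** $0<\underline\rho\le1-q\le\bar\rho<1$ on $\mathcal X\times\mathcal P$. Set $\rho=\min\{\underline\rho,1-\bar\rho\}$.

**Assumption 2.4 (Smoothness).** For an integer $s\ge1$ and some $L\ge1$, $\|S^{(j)}\|_\infty\le L$ for $1\le j\le s$.

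These are the assumptions of Xu et al., with general $s$. They bound only $S^{(s)}$, which bounds the intermediate derivatives by the Landau–Kolmogorov inequality.

Split the data into folds $\mathcal I_0,\dots,\mathcal I_3$ of size $n$. On $\mathcal I_0$, fit measurable functions $\hat q\in[0,1]$ and $\hat\pi_0\ge\eta$ by any method. We condition on these fits and suppose
$$\|\hat q-q\|_\infty\le\varepsilon_m\le1,\qquad \|\hat\pi_0-\pi_0\|_\infty\le\varepsilon_\pi\le1 .$$
Our algorithm does not need to know $\varepsilon_m$ or $\varepsilon_\pi$.

Xu et al. instead fit $m_0(x,p;\alpha)=1-(1-e^{-p/\alpha})q(x,p)$ for all $\alpha\le1/\delta$. Solving for $q$ at $\alpha=\min\{1,1/\delta\}$ and clipping inflates the error by at most $(1-e^{-a})^{-1}$. Their nuisance assumption therefore gives $\varepsilon_m=o_p(T^{-\gamma_m})$ and $\varepsilon_\pi=o_p(T^{-\gamma_\pi})$, with their exponents $\gamma_m,\gamma_\pi$.

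### 2.2 Distributionally Robust Performance

A policy is a measurable map $\pi:\mathcal X\to\mathcal P$. Its revenue and robust value are
$$r_\pi=\pi(X)\mathbf 1\{f(X)+Z\ge\pi(X)\},\qquad R(\pi)=\inf_{\mathrm{KL}(\mathbf P\|\mathbf P_0)\le\delta}\mathbb E_{\mathbf P}[r_\pi],$$
where $\delta>0$. The regret against a class $\Pi$ is $\mathrm{Reg}_\Pi(\hat\pi)=\sup_{\pi\in\Pi}R(\pi)-R(\hat\pi)$. A learner is *proper* if it always returns a member of $\Pi$. Let $R^\star$ be the supremum of $R$ over the class $\Pi_{\rm all}$ of all policies. We adopt the usual measurability conventions for suprema of empirical processes.

For $\lambda>0$, define
$$
u_\lambda(p)=\frac{1-e^{-\lambda p}}{\lambda}=\int_0^1e^{-\lambda z}\mathbf 1\{p>z\}\,dz,\qquad U_\lambda(\pi)=\mathbb E[u_\lambda(\pi(X))q(X,\pi(X))].\tag{1}
$$
The function $u_\lambda(p)$ lies in $[0,1]$ and is 1-Lipschitz in each argument. Also $\mathbb Ee^{-\lambda r_\pi}=1-\lambda U_\lambda(\pi)\in[\rho,1]$. KL duality for bounded rewards (Hu and Hong, 2013, Theorem 1) gives
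$$
R(\pi)=\sup_{\lambda>0}\varphi(\pi,\lambda),\qquad\varphi(\pi,\lambda)=-\frac{\log(1-\lambda U_\lambda(\pi))+\delta}{\lambda}.\tag{2}
$$
The derivative of $\varphi$ with respect to $U_\lambda$ lies in $[1,1/\rho]$. In particular,
$$|R(\pi)-R(\pi')|\le\rho^{-1}(1+L)\|\pi-\pi'\|_\infty.\tag{3}$$

**Assumption 2.5.** $R^\star\ge\underline R$ for a known $\underline R>0$. Set $\Lambda=\log(1/\rho)/\underline R$.

This quantifies the standing assumption of Xu et al. that robust values are positive. Under their sufficient condition $\delta<-\log\bar\rho$, one may take $\underline R$ to be the robust mean of a Bernoulli$(1-\bar\rho)$ variable.

**Lemma 2.6.** *Some policy attains $R^\star$. For every such policy $\pi^\star$ there is $\lambda^\star\in[\sqrt{8\delta},\Lambda]$ with $\varphi(\pi^\star,\lambda^\star)=R^\star$. For almost every $x$, the price $\pi^\star(x)$ maximizes $w(x,p):=u_{\lambda^\star}(p)q(x,p)$.*

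Below, $c$ and $C$ denote positive constants that depend only on $(a,s,L,\eta,\rho,\underline R)$. We write
$$\mathcal E(k)=(k/T)^{s/(2s+1)},\qquad h(k)=\tfrac\ell2\min\{1,k/n\}^{1/(2s+1)},\qquad\iota=\log(T/\beta),$$
where $\beta\in(0,1/4)$ is a failure probability. Let $\mathcal P_m=\{a+\ell i/m:0\le i\le m\}$, and let $[p]_m$ denote $p$ rounded down to this grid.

## 3 Distributionally Robust Policy Evaluation

### 3.1 Doubly Robust Estimation

Fix a polynomial $K$ with $\int_0^1K=1$ and $\int_0^1z^jK(z)\,dz=0$ for $1\le j<s$. For $h\le\ell/2$, let $K_h(p,p')=h^{-1}K(|p'-p|/h)$ when $p'$ lies in the interval of length $h$ that starts at $p$ and points toward the midpoint of $\mathcal P$. Set $K_h=0$ elsewhere. At the midpoint, either direction may be used. Define
$$
\Gamma_h(V,p)=\int K_h(p,p')\hat q(X,p')\,dp'+K_h(p,P)\frac{Y-\hat q(X,P)}{\hat\pi_0(P\mid X)} .
$$
On a fold $\mathcal I$, put
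$$
\hat U_\lambda(\pi)=\frac1n\sum_{t\in\mathcal I}u_\lambda(\pi(x_t))\Gamma_h(V_t,\pi(x_t)),\qquad
\hat R_{\mathcal I,h}(\pi)=\sup_{\lambda>0}\ -\frac{\log\max\{\rho,1-\lambda\hat U_\lambda(\pi)\}+\delta}{\lambda}.
$$

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold. Let $\Pi'$ be a class of $\mathcal P_m$-valued policies, independent of $\mathcal I$, with at most $N$ restrictions to any $n$ contexts. Suppose $k\le n$ and $\log(8N(m+2)/\beta)\le C_0k$. Then, with probability at least $1-\beta$,*
$$\sup_{\pi\in\Pi'}|\hat R_{\mathcal I,h(k)}(\pi)-R(\pi)|\le C(\mathcal E(k)+\varepsilon_m\varepsilon_\pi).$$
*Here $C$ may depend on $C_0$, but not on $\delta$ or $\underline R$.*

### 3.2 Aligning and Pooling Demand Curves

Let $s\ge2$. All demand curves are translates of $S$, so an observation at one context is informative about another context at a shifted price. The shift can be recovered only where demand responds to price. Set
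$$
\nu=\rho e^{-\Lambda},\quad\kappa=\frac\nu{16}\min\Big\{\ell,\frac\nu L\Big\},\quad b=\frac\kappa{2L},\quad\mathcal X_1=\{x:\hat q(x,a)-\hat q(x,1)\ge3\kappa\}.
$$

*Alignment.* Partition $\mathcal X_1$ into cells according to which interval $[j\kappa b/2,(j+1)\kappa b/2)$ contains $\int_{\mathcal P}\hat q(x,p)\,dp$. There are at most $C$ cells. Using $\hat q$ alone, fix an anchor in each nonempty cell. Write $x^\circ$ for the anchor of the cell containing $x$. Define
$$
\hat A(x,\theta)=\int_{a+b}^{1-b}\hat q(x,p+\theta)\,dp,\qquad\hat\theta(x)=\min\operatorname*{arg\,min}_{|\theta|\le b}|\hat A(x,\theta)-\hat A(x^\circ,0)|.
$$

*Pooling.* Let $\mathcal D^\pm(x)$ be the set of $t\in\mathcal I_1$ such that $x_t$ is in the cell of $x$ and $\pm(\hat\theta(x_t)-\hat\theta(x))\ge0$. Let $\phi_-(p)$ equal $0$ for $p\le a+2b$, equal $1$ for $p\ge1-2b$, and be linear in between. Put $\phi_+=1-\phi_-$. Define $\tilde q(x,p)$ by clipping
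$$
\sum_{\pm}\frac{\phi_\pm(p)}{|\mathcal D^\pm(x)|}\sum_{t\in\mathcal D^\pm(x)}\Gamma_{h(\iota)}\big(V_t,\ p+\hat\theta(x_t)-\hat\theta(x)\big)\tag{4}
$$
to $[0,1]$. Terms of zero weight are omitted, and all other shifted prices lie in $\mathcal P$. If either set $\mathcal D^\pm(x)$ is empty, put $\tilde q(x,\cdot)=\hat q(x,\cdot)$.

**Theorem 3.2.** *Let Assumptions 2.1–2.5 hold with $s\ge2$. Suppose $\varepsilon_m\le\kappa b/4$ and $\iota\le n$. With probability at least $1-\beta$, there is a function $e$ on $\mathcal X_1\times\mathcal P$ such that*
$$|e(x,p)|\le C\varepsilon_m,\qquad|e(x,p)-e(x,p')|\le C\varepsilon_m|p-p'|,$$
*and the remainder $\zeta(x)=\max_{p\in\mathcal P_n}|(\tilde q-q-e)(x,p)|$ satisfies*
$$\mathbb E_X[\zeta(X)\mathbf 1\{X\in\mathcal X_1\}]\le C(\mathcal E(\iota)+\varepsilon_m\varepsilon_\pi).$$

Pooling need not reduce the size of the error below $\varepsilon_m$. It makes the leading error nearly equal at nearby prices, so that this error largely cancels when those prices are compared.

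## 4 Distributionally Robust Policy Learning

### 4.1 Learning Algorithm

For $s=1$, set $\mathcal X_1=\mathcal X$ and $\tilde q=\hat q$. For every $s$ and every $p\in\mathcal P_n$, define the $[0,1]$-valued loss
$$
\tilde g_\lambda(x,p)=\begin{cases}\max_{p'\in\mathcal P_n}u_\lambda(p')\tilde q(x,p')-u_\lambda(p)\tilde q(x,p),&x\in\mathcal X_1,\\ 1-p,&x\notin\mathcal X_1.\end{cases}
$$
Let $\Pi$ have pseudo-dimension at most $d\in\{1,2,\dots,\infty\}$. Put $k_d=d\log(eT/d)$ if $d\le T$, and $k_d=T$ otherwise.

**Algorithm 1.**

1. If $k_d+\iota\le n$, let $\hat\pi_\Pi$ maximize $\hat R_{\mathcal I_1,h(k_d+\iota)}([\pi]_{\lceil n/d\rceil})$ over $\pi\in\Pi$. Otherwise take any $\hat\pi_\Pi\in\Pi$.
2. For each $\lambda\in\{1/n,2/n,\dots,\lceil n\Lambda\rceil/n\}$, let $\hat\pi_\lambda(x)$ be the smallest minimizer of $\tilde g_\lambda(x,\cdot)$.
3. Among $\hat\pi_\Pi$ and the policies $\hat\pi_\lambda$, return the policy $\hat\pi$ that maximizes $\hat R_{\mathcal I_3,h(\iota)}([\pi]_n)$.

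The *proper variant* changes only Step 2. It takes $\hat\pi_\lambda$ to minimize $\sum_{t\in\mathcal I_2}\tilde g_\lambda(x_t,[\pi(x_t)]_n)$ over $\pi\in\Pi$. When the benchmark is $\Pi_{\rm all}$, Algorithm 1 involves no optimization over a policy class.

### 4.2 Statistical Performance Guarantee

The following lemma is the main structural step. With $\pi^\star$ and $w$ as in Lemma 2.6, define
$$g(x,p)=w(x,\pi^\star(x))-w(x,p),\qquad G(\pi)=\mathbb E\,g(X,\pi(X)).$$

**Lemma 4.1 (Curvature from robustness).** *For every policy $\pi$,*
$$\sqrt\delta\,\big(\mathbb E|\pi(X)-\pi^\star(X)|\big)^2\le C\,G(\pi),\qquad R^\star-R(\pi)\le G(\pi)/\rho .$$

To see why, suppose that many contexts had near-ties between distant prices. Changing $\lambda$ favors either the higher or the lower price in all these ties at once. Switching prices accordingly would push the objective above $R^\star$. The robust value itself may still be flat along a path on which the optimal $\lambda$ varies. Step 3 handles this one remaining dimension.

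Define
$$\chi_s=\varepsilon_m\ \text{ for }s=1,\qquad\chi_s=\min\{\varepsilon_m,\ \varepsilon_m^2/\sqrt\delta\}\ \text{ for }s\ge2.$$

**Theorem 4.2.** *Under Assumptions 2.1–2.5, each of the following holds with probability at least $1-4\beta$.*

*(i) The proper policy from Step 1 satisfies*
$$\mathrm{Reg}_\Pi(\hat\pi_\Pi)\le C\big(\mathcal E(\iota)+\varepsilon_m\varepsilon_\pi+\mathcal E(k_d)\big).$$
*This part does not use Assumption 2.5.*

*(ii) For every class $\Pi$, including $\Pi_{\rm all}$, Algorithm 1 satisfies*
$$\mathrm{Reg}_\Pi(\hat\pi)\le C\big(\mathcal E(\iota)+\varepsilon_m\varepsilon_\pi+\min\{\mathcal E(k_d),\ \chi_s\}\big).$$

*(iii) If some policy in $\Pi$ attains $R^\star$, the proper variant satisfies the bound in (ii) with $\chi_s+d\log T/T$ in place of $\chi_s$.*

At its best bandwidth and fixed confidence, Theorem 4.4 of Xu et al. gives the order
$$\delta^{-1}\big[\mathcal E\big(d\log^2(eT/d)\big)+T^{-\gamma_m-\gamma_\pi}\big].$$
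Part (i) removes $1/\delta$ and one logarithm, covers every $s$, and requires no regularity of $\hat q$. Part (ii) gives the larger gain. If $s\ge2$, $\delta$ is fixed and $\gamma_m\ge\gamma_\pi$, then $\chi_s$ is absorbed by $T^{-\gamma_m-\gamma_\pi}$ and $d$ disappears. Part (iii) keeps the learner inside a well-specified class, at a cost of $d\log T/T$ rather than $(d/T)^{s/(2s+1)}$.

### 4.3 Lower Bounds

Take $X$ uniform on $[0,1]$, $\mathcal P=[1/2,1]$, $\eta=1$, $\underline\rho=1-\bar\rho=1/5$ and $\underline R=1/10$. Given fits $(\hat q,\hat\pi_0)$, consider all instances that satisfy our assumptions with errors at most $(\varepsilon_m,\varepsilon_\pi)$. Let $\mathfrak M(\Pi)$ be the minimax expected regret over these instances, maximized over the supplied fits. The learner may know the error levels, use all $T$ observations, and return any policy.

Let $\Pi_d$ consist of the policies that are constant on each of $d$ equal subintervals of $[0,1]$. It has pseudo-dimension $d$.

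**Theorem 4.3.** *For each $s$ there are $L,\delta_0,T_0,c>0$ with the following property. Let $0<\delta\le\delta_0$, $T\ge T_0$, $\mathcal E(\log T)\le\varepsilon_m\le1$, $0\le\varepsilon_\pi\le1$ and $1\le d\le T$. Then:*

*(a) $\mathfrak M(\Pi)\ge c(\mathcal E(\log T)+\varepsilon_m\varepsilon_\pi)$ for every $\Pi\supseteq\Pi_1$.*

*(b) $\mathfrak M(\Pi_{\rm all})\ge c\chi_s$.*

*(c) For $s\in\{1,2\}$, $\mathfrak M(\Pi_d)\ge c\min\{\varepsilon_m^s,\mathcal E(d)\}$.*

*(d) For some class of pseudo-dimension at most $d$, the minimax regret of proper learners is at least $c\min\{\varepsilon_m,\mathcal E(d)\}$.*

Taking $\beta=1/T$ in Theorem 4.2, we obtain throughout this range
$$\mathfrak M(\Pi_{\rm all})\asymp(\log T/T)^{s/(2s+1)}+\varepsilon_m\varepsilon_\pi+\chi_s .$$
For $s=1,2$ and fixed $\delta$, parts (a) and (c) show that Theorem 4.2(ii) is also sharp for every $d$, up to the logarithm in $k_d$. Part (d) shows that a proper learner cannot attain that bound over all classes.

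## 5 Conclusion

We determined the minimax regret of KL-robust offline pricing against unrestricted policies, in terms of the sample size, both nuisance errors and the radius. For smooth noise, robustness reduces the cost of an inaccurate demand fit from first order to second order.

Several limitations remain. The constants in Theorem 4.2(ii)–(iii) grow exponentially in $1/\underline R$, and the algorithm uses $s$ and the model constants. For finite $d$, we do not claim sharpness when $s\ge3$, or when $s=2$ and $\delta\to0$. We have not evaluated the method numerically.

## A Proof of Results in Section 2

**Proof of Lemma 2.6.** Let $\pi_\lambda(x)$ be the smallest maximizer of the continuous function $p\mapsto u_\lambda(p)q(x,p)$. This policy is measurable and maximizes $\varphi(\cdot,\lambda)$. The map $\lambda\mapsto\varphi(\pi_\lambda,\lambda)$ is continuous, and every policy satisfies
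$$\varphi(\pi,\lambda)\le\min\{1-\delta/\lambda,\ \log(1/\rho)/\lambda\}.\tag{5}$$
Since $R^\star\ge\underline R$, the joint supremum is attained with $\lambda\in[\delta,\Lambda]$.

For any optimal $\pi^\star$, (5) likewise gives a maximizer $\lambda^\star\in[\delta,\Lambda]$ of $\varphi(\pi^\star,\cdot)$. The policy $\pi^\star$ then maximizes $U_{\lambda^\star}$, so it maximizes $w(x,\cdot)$ almost everywhere.

Let $\Phi(\lambda)=\log\mathbb Ee^{-\lambda r_{\pi^\star}}$. Its second derivative is the variance of a $[0,1]$-valued variable, so $\Phi''\le1/4$. Stationarity at $\lambda^\star$ gives
$$\delta=\lambda^\star\Phi'(\lambda^\star)-\Phi(\lambda^\star)=\int_0^{\lambda^\star}z\Phi''(z)\,dz\le(\lambda^\star)^2/8.\qquad\square$$

## B Proof of Results in Section 3

A direct calculation gives
$$\mathbb E[\Gamma_h(V,p)\mid X]=\int K_h(p,p')\Big[q+\Big(\frac{\pi_0}{\hat\pi_0}-1\Big)(q-\hat q)\Big](X,p')\,dp'.$$
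Taylor's theorem, the moment conditions on $K$, and the bound $\pi_0/\hat\pi_0^2\le(1+1/\eta)/\eta$ yield
$$
|\mathbb E[\Gamma_h(V,p)\mid X]-q(X,p)|\le C(h^s+\varepsilon_m\varepsilon_\pi),\qquad|\Gamma_h|\le\frac Ch,\qquad\mathbb E[\Gamma_h^2\mid X]\le\frac Ch.\tag{6}
$$

**Proof of Theorem 3.1.** The map $y\mapsto\log\max\{\rho,y\}$ is $1/\rho$-Lipschitz. Hence (1) and (2) give
$$
|\hat R(\pi)-R(\pi)|\le\frac1\rho\sup_z\Big|\frac1n\sum_t\mathbf 1\{\pi(x_t)>z\}\Gamma_h(V_t,\pi(x_t))-\mathbb E[\mathbf 1\{\pi(X)>z\}q(X,\pi(X))]\Big|.
$$
Given the contexts, the pairs $(\pi,z)$ produce at most $N(m+2)$ distinct sums. By (6), Bernstein's inequality and a union bound, replacing each score by $q(x_t,\pi(x_t))$ changes every average by at most
$$C\Big(h^s+\varepsilon_m\varepsilon_\pi+\sqrt{k/(nh)}+k/(nh)\Big),$$
with probability at least $1-\beta/2$.

The resulting summands lie in $[0,1]$. Symmetrization, Massart's finite-class lemma and the bounded-differences inequality bound their uniform deviation by $C\sqrt{k/n}$, with probability at least $1-\beta/2$. Substituting $h=h(k)$ proves the claim. $\square$

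**Proof of Theorem 3.2.**

**Step 1: Contexts in one cell have close valuations.** Let $M(y)=\int_a^1S(p-y)\,dp$. Its derivative $M'(y)=S(a-y)-S(1-y)$ is nonnegative and $2L$-Lipschitz. For $x\in\mathcal X_1$ we have $M'(f(x))\ge3\kappa-2\varepsilon_m\ge2\kappa$. Thus $M'\ge\kappa$ within distance $b$ of $f(x)$. By the definition of the cells,
$$|M(f(x))-M(f(x^\circ))|<\kappa b/2+2\varepsilon_m\le\kappa b.$$
Since $M$ is monotone, $\theta(x):=f(x)-f(x^\circ)$ lies in $[-b,b]$.

**Step 2: Alignment error.** Define $A$ as $\hat A$ with $q$ in place of $\hat q$. Then $A(x,\theta(x))=A(x^\circ,0)$. For $|\theta|\le b$,
$$-\partial_\theta A(x,\theta)=q(x,a+b+\theta)-q(x,1-b+\theta)\ge2\kappa-2Lb=\kappa.$$
Since $|\hat A-A|\le\varepsilon_m$, minimality of $\hat\theta(x)$ gives $|A(x,\hat\theta(x))-A(x^\circ,0)|\le4\varepsilon_m$. Therefore $|\hat\theta(x)-\theta(x)|\le4\varepsilon_m/\kappa$. For $t\in\mathcal D^\pm(x)$ it follows that
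$$q\big(x_t,p+\hat\theta(x_t)-\hat\theta(x)\big)=S(p-f(x)+\Delta_t),$$
where $\Delta_t=(\hat\theta-\theta)(x_t)-(\hat\theta-\theta)(x)$ satisfies $|\Delta_t|\le8\varepsilon_m/\kappa$.

**Step 3: The smooth error.** Put $e(x,\cdot)=0$ if either set $\mathcal D^\pm(x)$ is empty. Otherwise put
$$e(x,p)=\sum_\pm\frac{\phi_\pm(p)}{|\mathcal D^\pm(x)|}\sum_{t\in\mathcal D^\pm(x)}\big[S(p-f(x)+\Delta_t)-S(p-f(x))\big].$$
Because $s\ge2$, each bracket and its derivative in $p$ are bounded by $L|\Delta_t|$. The weights $\phi_\pm$ are $2/\ell$-Lipschitz. This proves both bounds on $e$.

Moreover, $q+e$ is a convex combination of values of $S$, so it lies in $[0,1]$. Clipping therefore moves (4) no farther from $q+e$, and $\zeta\le1$.

**Step 4: The remainder.** Write $h=h(\iota)$. Let $v^\pm(x)$ be the probability that a given index of $\mathcal I_1$ belongs to $\mathcal D^\pm(x)$. We claim that for each fixed $x\in\mathcal X_1$, with probability at least $1-\beta/n$,
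$$\zeta(x)\le C\Big(h^s+\varepsilon_m\varepsilon_\pi+\sum_\pm\sqrt{\frac{\iota}{nh\,v^\pm(x)}}\Big).\tag{7}$$
Let $C_1$ be a large constant. If $nh\,v^\pm(x)\le C_1\iota$ for either sign, then (7) follows from $\zeta\le1$. Otherwise Chernoff's bound gives $|\mathcal D^\pm(x)|\ge nv^\pm(x)/2$ for both signs, with probability at least $1-\beta/(2n)$. Condition on the contexts, which determine these sets. Then (6), Bernstein's inequality and a union bound over $\mathcal P_n$ give (7).

By Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ the contexts violating (7) have mass at most $1/n$.

Within a cell $\mathcal C$, the functions $v^-$ and $v^+$ are the inclusive lower and upper tail masses of $\hat\theta(X)$. Hence $\mathbb P(X\in\mathcal C,\ v^\pm(X)\le z)\le z$ for all $z\ge0$, and
$$\mathbb E\big[\mathbf 1\{X\in\mathcal C\}\,v^\pm(X)^{-1/2}\big]\le1+\int_1^\infty y^{-2}\,dy=2.$$
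Integrating (7) and summing over the at most $C$ cells finishes the proof. $\square$

## C Proof of Results in Section 4

### C.1 Proof of Lemma 4.1

The second inequality holds because
$$R^\star-R(\pi)\le\varphi(\pi^\star,\lambda^\star)-\varphi(\pi,\lambda^\star)\le G(\pi)/\rho.$$
For the first, Lemma 2.6 reduces the claim to
$$\lambda^\star\big(\mathbb E|\pi-\pi^\star|\big)^2\le CG(\pi).\tag{8}$$
Both $G(\pi)$ and $\mathbb E|\pi-\pi^\star|$ equal the sum of the corresponding quantities for $\max\{\pi,\pi^\star\}$ and $\min\{\pi,\pi^\star\}$. We may therefore assume that $\pi-\pi^\star$ has constant sign. We may also assume $G:=G(\pi)\le\lambda^\star$, since (8) is otherwise immediate.

**Step 1: A bound on the dual derivative.** Define
$$F_\pi(\lambda)=\mathbb Ee^{-\lambda r_\pi}-e^{-\lambda R^\star-\delta}.$$
The inequality $\varphi(\pi,\lambda)\le R^\star$ says that $F_\pi\ge0$ on $[0,\infty)$. Also $F_\pi''\le1$. Since $F_{\pi^\star}$ vanishes at $\lambda^\star$, we have $F'_{\pi^\star}(\lambda^\star)=0$ and $F_\pi(\lambda^\star)=\lambda^\star G$.

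We now use Glaeser's (1963) argument for nonnegative functions. For $0<t\le\lambda^\star$,
$$0\le F_\pi(\lambda^\star\pm t)\le\lambda^\star G\pm tF'_\pi(\lambda^\star)+t^2/2.$$
Take $t=\sqrt{\lambda^\star G}$, or let $t\downarrow0$ if $G=0$. This gives
$$|F'_\pi(\lambda^\star)|\le\tfrac32\sqrt{\lambda^\star G}.\tag{9}$$

**Step 2: The derivative controls the change in prices.** Let $\mu(p)=\lambda^\star p/(e^{\lambda^\star p}-1)\in(0,1)$. Then $pe^{-\lambda^\star p}q(x,p)=\mu(p)w(x,p)$. Subtracting $F'_{\pi^\star}(\lambda^\star)=0$ yields
$$
F'_\pi(\lambda^\star)=\mathbb E\big[(\mu(\pi^\star)-\mu(\pi))\,w(X,\pi^\star)\big]+\mathbb E\big[\mu(\pi)\,g(X,\pi)\big].\tag{10}
$$
The last term lies in $[0,G]$, and $G\le\sqrt{\lambda^\star G}$.

The derivative of $z/(e^z-1)$ is continuous and strictly negative on $[0,\Lambda]$, with value $-1/2$ at zero. Hence $\mu'\le-c\lambda^\star$. Also $w\ge\rho u_\Lambda(a)$. The first integrand in (10) has constant sign, so its expectation is at least $c\lambda^\star\mathbb E|\pi-\pi^\star|$ in absolute value. Combining this with (9) gives
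$$c\lambda^\star\,\mathbb E|\pi-\pi^\star|\le\tfrac52\sqrt{\lambda^\star G},$$
which proves (8). $\square$

### C.2 Proof of Theorem 4.2

Regret is at most one, so we may assume $\iota\le n$.

**Step 1: Part (i).** We may assume $k_d+\iota\le n$. Put $m=\lceil n/d\rceil$. The restriction of $[\pi]_m$ to $n$ contexts is determined by $nm$ threshold comparisons. Sauer's lemma therefore gives at most $(enm/d)^d\le e^{Ck_d}$ restrictions. Theorem 3.1 applies with $k=k_d+\iota$. By (3), rounding costs at most $Cd/n\le C\mathcal E(k_d)$. An empirical maximizer loses at most twice the uniform error, which proves (i).

**Step 2: Selection.** There are at most $n\Lambda+2$ candidates, all independent of $\mathcal I_3$. By Theorem 3.1 and (3), with probability at least $1-\beta$ the selected policy is within $C(\mathcal E(\iota)+\varepsilon_m\varepsilon_\pi)$ of the best candidate. Together with (i), this proves the bounds involving $\mathcal E(k_d)$ in (ii) and (iii).

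It remains to find a good candidate $\hat\pi_\lambda$. Fix a grid value $\lambda$ with $|\lambda-\lambda^\star|\le1/n$, and put
$$\epsilon=\mathcal E(\iota)+\varepsilon_m\varepsilon_\pi+\chi_s.$$
If $\varepsilon_m>\kappa b/4$, then $\chi_s\ge c$ because $\sqrt\delta\le\Lambda$, and there is nothing to prove. So assume $\varepsilon_m\le\kappa b/4$. When $s\ge2$, we work on the event of Theorem 3.2.

**Step 3: Contexts outside $\mathcal X_1$.** Let $s\ge2$ and $x\notin\mathcal X_1$. Then $q(x,a)-q(x,1)<4\kappa$.

Suppose $|\partial_pq(x,p)|\ge\nu$ at some price. Then $|\partial_pq|\ge\nu/2$ on a subinterval of $\mathcal P$ of length $\frac12\min\{\ell,\nu/L\}$. Monotonicity would give $q(x,a)-q(x,1)\ge4\kappa$, a contradiction. Hence
$$0<\partial_pw=e^{-\lambda^\star p}q+u_{\lambda^\star}\partial_pq\le1.$$
For almost every such $x$, it follows that $\pi^\star(x)=1$ and $g(x,p)\le1-p=\tilde g_\lambda(x,p)$.

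**Step 4: Part (ii).** Let $s\ge2$. Put $\pi^\circ=[\pi^\star]_n$, and set $\zeta=0$ outside $\mathcal X_1$. For almost every $x$ and every $p\in\mathcal P_n$, we claim that
$$
g(x,p)+\tilde g_\lambda(x,\pi^\circ(x))\le\tilde g_\lambda(x,p)+C\big(\zeta(x)+n^{-1}+\varepsilon_m|p-\pi^\star(x)|\big).\tag{11}
$$
Outside $\mathcal X_1$, this follows from Step 3. On $\mathcal X_1$,
$$\tilde g_\lambda(x,p)-\tilde g_\lambda(x,\pi^\circ(x))=(u_\lambda\tilde q)(x,\pi^\circ(x))-(u_\lambda\tilde q)(x,p).$$
On the right, replace $\lambda$ by $\lambda^\star$, then $\tilde q$ by $q+e$, then $\pi^\circ$ by $\pi^\star$. The total cost is at most $2\zeta(x)+C/n$. What remains is $g(x,p)$ plus the increment of $u_{\lambda^\star}e(x,\cdot)$ between $p$ and $\pi^\star(x)$. That function is $C\varepsilon_m$-Lipschitz, which proves (11).

By Lemma 4.1 and the arithmetic–geometric mean inequality,
$$C\varepsilon_m\mathbb E|\pi-\pi^\star|\le\min\Big\{C\varepsilon_m,\ \tfrac12G(\pi)+C'\varepsilon_m^2/\sqrt\delta\Big\}.$$
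Write $\tilde G(\pi)=\mathbb E_X\tilde g_\lambda(X,\pi(X))$. Integrating (11) shows that every $\mathcal P_n$-valued policy satisfies
$$\tfrac12G(\pi)+\tilde G(\pi^\circ)\le\tilde G(\pi)+C\epsilon.\tag{12}$$
For $s=1$, inequality (11) holds with error term $2\varepsilon_m+C/n$, so (12) holds as well.

The pointwise minimizer of $\tilde g_\lambda$ has $\tilde G=0$. Thus (12) gives
$$G(\hat\pi_\lambda)\le C\epsilon,\qquad\tilde G(\pi^\circ)\le C\epsilon.\tag{13}$$
Lemma 4.1 now gives $R^\star-R(\hat\pi_\lambda)\le C\epsilon$, and Step 2 completes the proof of (ii).

**Step 5: Part (iii).** Take $\pi^\star\in\Pi$, and assume $d\le n$, since otherwise the remaining bound is trivial. We use the following consequence of the relative deviation bound of Haussler (1992). Suppose a class of $[0,1]$-valued functions has at most $N$ restrictions to any $2n$ points. Then, with probability at least $1-\beta$, every member's true and empirical means are each at most three times the other plus $C\log(4N/\beta)/n$.

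Condition on $\mathcal I_1$ and apply this on $\mathcal I_2$ to the functions $x\mapsto\tilde g_\lambda(x,[\pi(x)]_n)$, $\pi\in\Pi$. Sauer's lemma gives $\log N\le Cd\log T$. The empirical minimizer therefore satisfies
$$\tilde G([\hat\pi_\lambda]_n)\le9\tilde G(\pi^\circ)+C(d\log T+\iota)/n.$$
Combining this with the second bound in (13), and then with (12), Lemma 4.1, (3) and Step 2, proves (iii). $\square$

### C.3 Proof of Theorem 4.3

In this proof, constants depend only on $s$, and $\delta_0$ is sufficiently small. We supply $\hat\pi_0\equiv2$ and take $\pi_0\equiv2$ unless stated otherwise.

**Step 1: A baseline with flat robust value.** Let $\psi(q)=\min\{y:\mathrm{kl}(y,q)\le\delta\}$, where $\mathrm{kl}$ is the Bernoulli divergence. A constant price $p$ with purchase probability $q$ has robust value $p\psi(q)$.

We can write $\mathrm{kl}(y,q)=(q-y)^2Q(y,q)$ with $Q$ smooth and positive. Apply the implicit function theorem to $(q-y)\sqrt Q=\sqrt\delta$. On compact subsets of $(0,1)$, both $\psi$ and $\psi^{-1}$ are smooth jointly in their argument and in $\sqrt\delta$, and they equal the identity at $\delta=0$. In particular, $\psi'\in[0.9,1.1]$ on $[0.1,0.9]$. Define
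$$q_0(p)=\psi^{-1}\big(1/(4p)\big).$$
Then $q_0=1/(4p)+O(\sqrt\delta)$ in $C^{s+3}[0.3,1.2]$, and every constant price has value $1/4$ under $q_0$. We supply $\hat q=q_0$ in parts (a)–(c).

Fix a smooth survival function $S_\circ$ with bounded derivatives that equals $1/(4z)$ on $[0.3,1.2]$. Fix a smooth cutoff $\Xi$ supported in that interval and equal to one on $[0.4,1.1]$. If $\tilde S$ is sufficiently $C^1$-close to $S_\circ$ on $[0.3,1.2]$, then $S_\circ+\Xi(\tilde S-S_\circ)$ is a survival function. It gives the same demand as $\tilde S$ whenever $|f|\le0.1$.

Let $S_0$ be obtained in this way from $q_0$. We apply the same correction to the perturbations below. They are small in $C^1$ and bounded in $C^s$, so Assumptions 2.3–2.5 hold for a suitable $L=L(s)$.

For any demand function $\bar q$ with values in $[0.2,0.8]$, define $\bar R$ by (1)–(2). Jensen's inequality for $-\log$ gives
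$$
\bar R(\pi)\le\mathbb E[\pi\,\psi(\bar q(X,\pi))]\le\tfrac14+1.1\,\mathbb E\big[\pi\,(\bar q(X,\pi)-q_0(\pi))_+\big].\tag{14}
$$

Let $p_0=3/4$. Under $q_0$, the optimal dual parameter of this constant price is the tilt that moves $q_0(p_0)$ to $1/3$:
$$\lambda_0=p_0^{-1}\big[\operatorname{logit}q_0(p_0)-\operatorname{logit}(1/3)\big]=O(\sqrt\delta).$$
Put $w_0=u_{\lambda_0}q_0$. No constant price has value above $1/4$, so $p_0$ maximizes $w_0$. Also $w_0=1/4+O(\sqrt\delta)$ in $C^2$. Hence
$$w_0(p)\ge w_0(p_0)-C\sqrt\delta\,(p-p_0)^2.\tag{15}$$
Finally, for any demand function and any $\Delta\ge0$, (2) gives
$$U_{\lambda_0}(\pi)\ge w_0(p_0)+\Delta\quad\Longrightarrow\quad R(\pi)\ge\tfrac14+\Delta.\tag{16}$$

**Step 2: Hidden types.** Divide $[0,1]$ into $N$ equal cells that refine the $d$ blocks defining $\Pi_d$. Given a hypothesis $\omega$ from a finite set, let each cell independently draw a *type*. A type specifies the value of $f$ and the logging density on that cell. Its finitely supported law may depend on $\omega$ and on the block. Let $\bar q_\omega$ and $\bar Q_\omega$ be the averages over types of the demand and of the law of one observation.

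With probability at least $1-T^2/N$, the sampled contexts lie in distinct cells. Given $\omega$, the law of the sample is thus within total variation $T^2/N$ of $\bar Q_\omega^{\otimes T}$.

Given $\omega$, the sample and the learner's randomness, the types of unvisited cells remain independent with their original laws. For each $z$, the quantity
$$\int\mathbf 1\{\hat\pi(x)>z\}(q-\bar q_\omega)(x,\hat\pi(x))\,dx$$
therefore has mean absolute value at most $N^{-1/2}+T/N$. By (1)–(2), $\mathbb E|R(\hat\pi)-\bar R_\omega(\hat\pi)|\to0$ as $N\to\infty$, uniformly over learners. The same holds for any fixed policy.

Thus it suffices to lower bound Bayes regret with data drawn from $\bar Q_\omega^{\otimes T}$ and values given by $\bar R_\omega$.

**Step 3: The first term in (a).** Fix a smooth function $B$ supported in $(-1,1)$ with $0\le B\le1=B(0)$. Let $h=(\log T/T)^{1/(2s+1)}$ and $H=c_1h^s$. Choose $J=\lfloor1/(4h)\rfloor$ disjoint intervals $I_j=(p_j-h,p_j+h)$ in $\mathcal P$. Under hypothesis $j$, let $f=0$ and
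$$S=S_0+HB((\cdot-p_j)/h).$$
For small $c_1$, these instances are admissible and $H\le\varepsilon_m$. The constant price $p_j$ has value at least $1/4+0.45H$. By (14), the expected regret is at least
$$H\big(0.45-1.1\,\mathbb P_j(\hat\pi(X)\in I_j)\big),\tag{17}$$
where $X$ is a fresh context.

The KL divergence of the sample law from the baseline law is at most $CTH^2h\le\frac18\log J$ for small $c_1$. For large $T$, Fano's inequality bounds the average over $j$ of the probability in (17) by $1/4$. The Bayes regret is at least $H/6$.

**Step 4: The second term in (a).** Let $\gamma=c_1\varepsilon_m$, and define
$$\mathcal T\bar S=\tfrac43\sum_{k\ge0}(-\tfrac13)^k\,\bar S(\cdot-k\gamma).$$
If $S=\mathcal T\bar S$, then $\frac34S(p)+\frac14S(p-\gamma)=\bar S(p)$. The coefficients sum to one, so $\|S-\bar S\|_{C^{s+2}}\le C\gamma$ whenever $\bar S$ is bounded in $C^{s+3}$.

Use types $\xi\sim\mathrm{Bernoulli}(1/4)$ with $f=\gamma\xi$. The demand of type $\xi$ is
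$$\bar S+(\xi-\tfrac14)D,\qquad D(p)=S(p-\gamma)-S(p).\tag{18}$$

Fix five translates $B_0,\dots,B_4$ of one rescaled copy of $B$, with disjoint supports in $\mathcal P$. Let $H=c_2\gamma\varepsilon_\pi$. Under hypothesis $j\in\{1,\dots,4\}$, set
$$\bar S=S_0+HB_j-\tau B_0,\qquad\vartheta=-\frac{32}{3}\,\frac{HB_j-\tau B_0}{D},\qquad\tau\in[0,10H].$$
For small $c_1,c_2$, we have $\gamma/5\le D\le2\gamma$ on $\mathcal P$. Thus $\int\vartheta$ is nonpositive at $\tau=0$ and nonnegative at $\tau=10H$. By continuity, we can choose $\tau$ so that $\int\vartheta=0$.

Give type $\xi$ the logging density $2+(\xi-\frac14)\vartheta$. Since $|\vartheta|\le CH/\gamma$ and $|q-q_0|\le C\gamma$, overlap and both error bounds hold for small $c_1,c_2$.

The averaged density of $P$ is $2$. By (18), the averaged density of $(P,Y=1)$ is
$$2\bar S+\tfrac3{16}\vartheta D=2q_0.$$
All four hypotheses therefore have the same $\bar Q_j$, while the averaged demand is $\bar S$. The term $-\tau B_0$ is nonpositive, so (17) still applies, with $I_j$ the support of $B_j$. The average probability in (17) is at most $1/4$. The Bayes regret is again at least $H/6$, which completes (a).

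**Step 5: Part (b) for $s\ge2$.** Use (18) with $\bar S=S_0$ and $\pi_0\equiv2$. By Step 2 and (14), every learner has expected value at most $1/4+o(1)$ as $N\to\infty$.

Compare it with the policy that charges $p_0$ to type $0$ and $p_0-t$ to type $1$, where $0<t\le1/4$. By the law of large numbers, $U_{\lambda_0}$ of this policy converges to
$$\tfrac34w_0(p_0)+\tfrac14w_0(p_0-t)+\tfrac3{16}\big[(u_{\lambda_0}D)(p_0-t)-(u_{\lambda_0}D)(p_0)\big].$$
In $C^1(\mathcal P)$ we have $u_{\lambda_0}D/\gamma=1/(4p)+O(\gamma+\sqrt\delta)$, so $(u_{\lambda_0}D)'\le-\gamma/5$. By (15), the limit is at least
$$w_0(p_0)+c\gamma t-C\sqrt\delta\,t^2.$$
Choose $t=c'\min\{1,\gamma/\sqrt\delta\}$ with $c'$ small. Then (16) gives regret at least $c\chi_s$. For $s=1$, part (b) follows from (c) with $d=T$.

**Step 6: Part (c).** Let
$$h=c_2\min\{\varepsilon_m,(d/T)^{1/(2s+1)}\},\qquad H=A_sh^s,\qquad S=S_0+HB((\cdot-p_0)/h).$$
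Here $A_1$ is a small constant, $A_2$ is a large constant, and $c_2$ is chosen small afterwards. Draw $\omega$ uniformly from $\{-1,1\}^d$. In block $i$, let a cell have $f=\omega_ih$ with probability $3/4$, and $f=-3\omega_ih$ otherwise. These instances are admissible, with $|q-q_0|\le Ch+H\le\varepsilon_m$.

The shift has mean zero and second moment $3h^2$. With $z=(p-p_0)/h$, the averaged demand in block $i$ is therefore
$$
\bar q_\omega=q_0+\tfrac32h^2q_0''+O(h^3)+H\big[\tfrac34B(z-\omega_i)+\tfrac14B(z+3\omega_i)\big].\tag{19}
$$
The supports of the bracket for $\omega_i=1$ and $\omega_i=-1$ are disjoint.

By (19), flipping one sign changes the sample law by KL divergence at most $C(T/d)(H^2h+h^6)$. For small $c_2$, Pinsker's inequality bounds the total variation by $0.2$. Averaged over $\omega$ and a fresh context, the learner's price thus lies in the support of the correct bracket with probability at most $0.6$. By (14), its expected value is at most
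$$\tfrac14+1.1(p_0+4h)\cdot\tfrac34\cdot0.6\,H+Ch^2\le\tfrac14+0.38H+Ch^2.$$

The policy that charges $p_0+\omega_ih$ in block $i$ belongs to $\Pi_d$. By (15) and (19), its averaged $U_{\lambda_0}$ is at least $w_0(p_0)+0.55H-Ch^2$.

The constants multiplying $h^2$ in these two bounds do not depend on $A_s$. Our choices of $A_s$ and $c_2$ therefore make both terms at most $0.03H$. By (16), the Bayes regret is at least $0.1H$, which proves (c).

**Step 7: Part (d).** Supply $\hat q\equiv1/2$. Let
$$h=c_2\min\{\varepsilon_m^{1/s},(d/T)^{1/(2s+1)}\},\qquad H=h^s.$$
Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Take
$$S(z)=\tfrac12+H\,\Theta((p_0-z)/h)\qquad\text{on }[0.4,1.1],$$
and extend it to a survival function with bounded derivatives.

Split block $i$ into halves $(i,\sigma)$ with $\sigma=\pm1$. Under $\omega\in\{-1,1\}^d$, set $f=\sigma\omega_ih$ on $(i,\sigma)$. Then $|q-\hat q|\le H\le\varepsilon_m$.

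For $\omega'\in\{-1,1\}^d$, let $\pi_{\omega'}$ charge $p_0$ on each half $(i,\omega'_i)$ and $1$ elsewhere. This class has $2^d$ members, so its pseudo-dimension is at most $d$. Under hypothesis $\omega$,
$$U_\lambda(\pi_\omega)-U_\lambda(\pi_{\omega'})=\frac{H\,u_\lambda(p_0)}{2d}\,\#\{i:\omega_i'\ne\omega_i\}.$$
Each $\pi_{\omega'}$ has value at least $\underline R$, so by (5) its optimal dual parameter is at most $\Lambda$. Evaluating (2) at that parameter gives
$$R(\pi_\omega)-R(\pi_{\omega'})\ge\frac{cH}{d}\,\#\{i:\omega'_i\ne\omega_i\}.$$

Flipping one sign changes demand by at most $H$, on one block, and only at prices within $2h$ of $p_0$. The sample KL divergence is therefore at most $C(T/d)H^2h$, and the total variation is at most $0.2$ for small $c_2$. Under the uniform prior, a proper learner gets each sign wrong with probability at least $0.4$. Its Bayes regret is at least $cH$, which proves (d). $\square$
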